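# Provably optimal encoders for sparse coding with arbitrary dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding and Bayesian regression share a generative model: a datapoint is $x=Ah+z$, where $h$ has independent heavy-tailed coordinates and $z$ is Gaussian noise. The best estimate of $h$ is its posterior mean. Most priors in use are not log-concave, and it has been open whether this estimate can be approximated efficiently unless $A$ is random, nearly orthogonal, or dominated by the noise.

We show that it can. For Student-$t$ priors of finite variance, and a wide class of other self-decomposable priors, a polynomial-time algorithm comes within any fixed $\epsilon$ per coordinate of the Bayes risk, for *every* matrix $A$ and *every* noise level. For the horseshoe and Cauchy priors we obtain the corresponding result whenever $A$ has bounded condition number, together with a quasi-polynomial-time posterior sampler. The guarantees concern datapoints generated by the model. Under complexity assumptions, neither this restriction nor self-decomposability can be dropped.

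## 1 Introduction

A heavy-tailed prior is the usual way of saying that a datapoint is explained mostly by a few of many possible causes. Examples include the Cauchy prior in sparse coding [OF97], the Student-$t$ prior in sparse Bayesian learning [Tip01], and the horseshoe prior in regression [CPS10]. The resulting posteriors can have exponentially many modes. Provable methods cope with this by restricting the matrix $A$, called the *dictionary*, although learned dictionaries and real design matrices are often highly correlated. This leaves a basic question: *for these priors, can the Bayes risk be approached in polynomial time for an arbitrary dictionary?*

Our starting point is an idea of Arora and Risteski [AR17]. They ask for an *encoder*, a map that recovers the latent vector from datapoints that the model itself produces. By exchanging the order in which the latent vector and the datapoint are drawn, they turn facts about the generative process into facts about the posterior.

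The same exchange gives us an exact equation for the posterior mean, valid for every dictionary. We solve it by an iteration that need not make progress at any given datapoint, but provably does so on average under the model.

This answers the question positively for a class of priors that includes Student-$t$ with more than two degrees of freedom (Section 4.2). To our knowledge, no such result was known for any of the standard non-log-concave priors. For heavier tails we need a bounded condition number, but the bound can be any constant (Section 4.3). The problem becomes hard for worst-case datapoints (Section 5.1), and also when the prior is a mixture of two Gaussians (Section 5.2).

## 2 A Framework for Optimal Encoding

The encoders of [AR17] must land close to $h$. For an arbitrary dictionary this may be impossible, so we ask for an encoder that is nearly as good as any other. Expectations are over the generative model, and $h\in\mathbb R^k$.

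**Definition 2.1.** A map $f$ is an *$\epsilon$-optimal encoder* for a feature $F:\mathbb R\to\mathbb R$ if
$$\frac1k\sum_{j=1}^k \mathbb E\big(f_j(x)-\mathbb E[F(h_j)\mid x]\big)^2\le\epsilon .$$

When $F$ is not mentioned it is the identity, and the target is the posterior mean $m(x)=\mathbb E[h\mid x]$. Indicators of intervals give posterior probabilities. The following is immediate from the orthogonality of conditional expectation.

**Proposition 2.1.** *The left side above equals the risk $\frac1k\sum_j\mathbb E(f_j(x)-F(h_j))^2$ minus the least risk of any encoder.*

So whenever an accurate encoder exists, however expensive, an $\epsilon$-optimal one is accurate too.

### 2.1 Relation to other approaches

**Convex methods.** A log-concave prior, such as the Laplace prior, gives a posterior that can be sampled for every dictionary [LV07]. For other priors, least squares with a convex penalty is generally suboptimal, even for Gaussian $A$ [CM22].

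**Random dictionaries.** For i.i.d. entries, the asymptotic Bayes risk is known, as is the range in which message passing attains it [BKM+19]. For some priors there is a range in which no efficient algorithm is believed to do so. Rotationally invariant matrices are treated in [LFSW24] under a high-temperature condition. The survey [MS+26] lists the extension of such constant-level analyses as an open direction.

**Deterministic dictionaries.** These results are the closest to ours. Mean-field approximation is accurate when the off-diagonal part of $A^\top A$ has squared Frobenius norm $o(k)$ [MS22]. Samplers are known at high noise [FGSW23], and for spike-and-slab priors under a spectral condition [MW24] or restricted isometry [KSTZ25]. Theorem 4.1(i) needs none of these conditions. The algorithm of [CMS25] allows any design when the support is random, but loses polynomial factors in the sparsity. A Markov chain for the horseshoe is known to be geometrically ergodic [JOB20], with no polynomial bound in the dimension.

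### 2.2 Tools that we borrow

The connection between shrinkage priors and Lévy processes is developed in [PS12]. Equation (2) below is a conditional form of the Stein identity for infinitely divisible laws [AH19]. It is classical that self-decomposable laws are stationary for jump processes with linear drift [Sat99].

Our iteration is Peaceman–Rachford splitting [LM79], and its linear step resembles that of vector approximate message passing [RSF19]. The new ingredients are the nonlinear step and the inequality that controls it (Lemma 4.1).

## 3 Generative models

The dictionary $A\in\mathbb R^{n\times k}$ is known and has columns $A_j$. The datapoint is
$$x=Ah+z,$$
where $h_1,\dots,h_k$ are i.i.d. from a known prior $\pi$, and $z\sim N(0,\Sigma)$ is independent of $h$. The noise is *white* if $\Sigma=I$.

**Definition 3.1.** The prior $\pi$ has *profile* $\kappa$ if $\kappa:(0,\infty)\to[0,\infty)$ is nonincreasing, is not identically zero, and
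$$\mathbb E e^{i\theta h_j}=e^{-\psi(\theta)},\qquad \psi(\theta)=2\int_0^\infty(1-\cos\theta u)\frac{\kappa(u)}u\,du .$$
It is *regular* if, in addition, $\kappa$ is continuously differentiable with $\kappa'<0$, and for some $c\in(0,1]$ we have $\kappa(u)=O(u^{c-2})$ as $u\to0$ and $\kappa(u)=O(u^{-c})$ as $u\to\infty$.

The priors with a profile are the nondegenerate symmetric self-decomposable laws without a Gaussian part. They have densities [Sat99, Theorem 27.13], which we also denote by $\pi$. Such an $h_j$ is the sum of the points, or *jumps*, of a Poisson process on $\mathbb R$ with intensity $\kappa(|u|)/|u|$. Its variance is $\sigma^2=2\int_0^\infty u\kappa(u)\,du$.

**Proposition 3.1.** *The Student-$t$ priors (including Cauchy), the normal-gamma priors and the horseshoe prior are regular.*

*Proof.* Each is a centered Gaussian with a random variance $V$, whose law is inverse gamma, gamma and beta-prime respectively. These three laws are generalized gamma convolutions without drift [Bon92]. This means that $\mathbb Ee^{-vV}=\exp(-\int\log(1+v/t)\,U(dt))$ for some measure $U$ on $(0,\infty)$. Since
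$$\log(1+\theta^2/b^2)=2\int_0^\infty(1-\cos\theta u)\frac{e^{-bu}}u\,du,$$
the profile is $\kappa(u)=\int e^{-u\sqrt{2t}}\,U(dt)$. It is smooth and has negative derivative.

Monotonicity of $\kappa$ gives $\kappa(u)\le3\psi(1/u)$. Each prior has a finite moment of some order $c\in(0,1]$, so $\psi(\theta)=O(\theta^c)$ as $\theta\to0$. As $\theta\to\infty$, we have $e^{-\psi(\theta)}\ge e^{-\theta/2}\Pr[V\le1/\theta]\ge e^{-O(\theta)}$. The two growth bounds follow. ∎

Running times count operations on real numbers, including square roots, logarithms and evaluations of $\kappa$.

## 4 Efficient and provable encoders

### 4.1 The iteration

In this subsection the noise is white, no column is zero, and $\pi$ has a profile and finite variance $\sigma^2$. Let $p$ be the density of $x$, and put
$$s_j(x)=-\langle A_j,\nabla\log p(x)\rangle,\qquad r_j(x,u)=\frac{p(x-uA_j)}{p(x)} .$$
Differentiating the Gaussian density gives Tweedie's formula $-\nabla\log p(x)=\mathbb E[z\mid x]$. Hence
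$$s(x)=A^\top\big(x-Am(x)\big).\tag{1}$$

We first give the intuition. Adding a jump $u$ to $h_j$ moves the datapoint by $uA_j$. Reading this with the datapoint drawn first gives
$$m_j(x)=\int_0^\infty\kappa(u)\big(r_j(x,u)-r_j(x,-u)\big)\,du .\tag{2}$$
Fix $\eta>0$ and define
$$w^\pm=m\pm\eta s .$$
Consider a particle on a line parallel to $A_j$. It diffuses with coefficient $\eta$, drifts with velocity $-w_j^+$, and in each direction makes jumps longer than $u$ at rate $\kappa(u)$. These rates make sense precisely because $\kappa$ is nonincreasing.

Equation (2) says that under the density $p$, the net flow of particles past each point is zero. So $p$, restricted to the line, is stationary. From $w^+$ we can therefore recover $s$, and hence $w^-$, by solving one-dimensional problems. Equation (1) takes us from $w^-$ back to $w^+$. The algorithm alternates these two maps, starting from a guess.

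**Parameters.** Choose a cutoff $R\ge1$, a radius $W\ge2(R+1)\|A\|$ and a mesh $\delta\le1$. Let $\Omega=\{x:\|x\|\le W\}$, and write $\|f\|_\Omega^2=\mathbb E[1_\Omega(x)\|f(x)\|^2]$. For integers $\ell\ge1$ put
$$\kappa_\ell=\min\{\kappa(\ell\delta),R\}\,1_{\ell\delta\le R},\qquad \rho_\ell=\kappa_\ell-\kappa_{\ell+1}\ge0 .$$
Let $\lambda=\eta(1+\sqrt\delta)/\delta^2$, and let $[t]$ denote $t$ clipped to the interval with endpoints $\pm\eta/\sqrt\delta$.

**Line step.** The input is a function $w:\Omega\to\mathbb R^k$. Given $x\in\Omega$ and $j$, list the points of $(x+\delta\mathbb ZA_j)\cap\Omega$ as $x_0,\dots,x_{N-1}$, where $x_{i+1}=x_i+\delta A_j$, and append the next point $x_N$. Compute the stationary distribution $\hat p$ of the Markov chain on $\{0,\dots,N\}$ with rates
$$Q_{ii'}=\rho_{|i-i'|}+\lambda\,1_{|i-i'|=1}-\frac{[w_j(x_i)]}{\delta}\,1_{i'=i+1}\qquad(i\ne i').$$
All rates between neighbors are at least $\eta/\delta^2$, so $\hat p$ is unique and positive. For $i<N$ define
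$$\hat s_j(x_i)=\frac1\delta\log\frac{\hat p_i}{\hat p_{i+1}},\qquad w_j'(x_i)=[w_j(x_i)]-2\eta\,\hat s_j(x_i).$$
When $\|x_i\|\le W/2$ and $|\ell|\delta\le R$, define also $\hat r_j(x_i,\ell\delta)=\hat p_{i-\ell}/\hat p_i$.

**Linear step.** Given $w'$, put
$$\hat m(x)=(I+\eta A^\top A)^{-1}\big(w'(x)+\eta A^\top x\big)$$
and return $2\hat m-w'$.

By (1), the input $w^-$ gives $\hat m=m$ and the output $w^+$. The step is affine, with linear part
$$P=(I-\eta A^\top A)(I+\eta A^\top A)^{-1},\qquad \|P\|\le1 .$$

The main lemma says that, up to a small error, the line step does not increase the distance to the truth either. Moreover, it decreases that distance unless the ratios $\hat r$ are already accurate. Define
$$\Gamma_j=\sum_{0<|\ell|\le R/\delta}\rho_{|\ell|}\;\mathbb E\Big[1_{\|x\|\le W/2}\Big(\sqrt{\hat r_j(x,\ell\delta)}-\sqrt{r_j(x,\ell\delta)}\Big)^2\Big],$$
$$\sigma_R^2=2\int_0^\infty u\big(\kappa(u)-\min\{\kappa(u),R\}1_{u\le R}\big)\,du .$$

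**Lemma 4.1.** *Given $\eta$, $R$ and $\tau\in(0,1)$, one can choose $W$ and $\delta\le\tau$ so that $\Pr[\|x\|>W/2]\le\tau$ and, for every measurable $w$,*
$$\Big(\|w'-w^-\|_\Omega^2+4\eta\sum_j\Gamma_j\Big)^{1/2}\le\|w-w^+\|_\Omega+\nu,\qquad \nu=2(\sigma_R+\tau)\sqrt k .$$
*Both $W$ and $1/\delta$ are bounded by a fixed polynomial in $n,k,\|A\|,\sigma,R,\eta,1/\eta$ and $1/\tau$.*

The proof is in Appendix A. It compares $p$ with $\hat p$ on each line through an entropy identity.

Round $t$ maps $w_t$ to $w_t'$, then to $\hat m_t$ and $w_{t+1}$. These functions are evaluated on demand. One value of $w_{t+1}$ requires $w_t$ at no more than $kN$ points, where $N\le1+2W/(\delta\min_j\|A_j\|)$. Thus $T$ rounds at a given datapoint cost $(2nkN)^{O(T)}$ operations.

### 4.2 Encoders for arbitrary dictionaries

**Theorem 4.1.** *Let $\pi$ be regular with finite variance, let $F\in L^2(\pi)$, and let $\epsilon>0$.*

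*(i) Suppose $\pi$ has finite Fisher information $J=\int\pi'^2/\pi$. Then a deterministic algorithm evaluates an $\epsilon$-optimal encoder for $F$, for every $A$ and every $\Sigma\succeq0$, in time polynomial in $n$ and $k$.*

*(ii) Without the assumption on $J$, the same holds for white noise and every $A$ with $\|A\|_F^2\le Bk$.*

*The polynomial depends only on $\pi,F,\epsilon$ and, in (ii), on $B$.*

Part (i) covers Student-$t$ priors with more than two degrees of freedom. The dictionary may be overcomplete or have repeated columns, and the noise may be zero. Part (ii) covers every normal-gamma prior, including those with a pole at the origin.

*Proof.* By approximating $F$ in $L^2(\pi)$ and rescaling, we may assume that $F$ is Lipschitz and $|F|\le1$. It suffices to achieve error $O(\epsilon)$.

*Normalizing the dictionary.* By Proposition 2.1, we may replace the model by another one if the risk of every $[-1,1]^k$-valued encoder changes by at most $\epsilon$. Let $\beta$ be a sufficiently small constant multiple of $\epsilon/k$.

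In case (i), replace $x$ by $x'=A(h+\beta\xi)+z$, where $\xi\sim N(0,I_k)$. Since $\|\pi'\|_1\le\sqrt J$, the law of $(h+\beta\xi,x')$ is within $k\beta\sqrt J$ of that of $(h,x)$ in total variation. Also $\mathbb E|F(h_j+\beta\xi_j)-F(h_j)|=O(\beta)$. So the replacement is allowed. The new noise covariance is $\Sigma+\beta^2AA^\top$, and whitening it on its range gives a dictionary of norm at most $1/\beta$. In case (ii), we already have $\|A\|\le\sqrt{Bk}$.

Next, set all columns of norm less than $\beta$ to zero. This changes the law of $(h,x)$ by at most $\beta\sigma\sqrt k$ in total variation. For these coordinates we output $\mathbb E_\pi F$, and we discard them. We may therefore assume that the noise is white and that $\|A\|$ and $1/\min_j\|A_j\|$ are polynomially bounded.

*Expressing the feature through ratios.* Wiener's Tauberian theorem states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no zeros. This applies to $\pi$, whose transform is $e^{-\psi}$. Since translation is continuous in $L^1$, there is a continuous piecewise linear $\omega$, with compact support avoiding $0$, such that $\|F\pi-\omega*\pi\|_1\le\epsilon$.

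Put $\omega_\ell=\delta\,\omega(\ell\delta)$. For all small $\delta$,
$$\Big\|F\pi-\sum_\ell\omega_\ell\,\pi(\cdot-\ell\delta)\Big\|_1\le2\epsilon .$$
The channel from $h_j$ to $x$ contracts $L^1$. It maps $F\pi$ to $\mathbb E[F(h_j)\mid x]\,p(x)$, and $\pi(\cdot-u)$ to $p(\cdot-uA_j)$. Hence
$$\mathbb E\Big|\mathbb E[F(h_j)\mid x]-\sum_\ell\omega_\ell\, r_j(x,\ell\delta)\Big|\le2\epsilon .\tag{3}$$
Because $\kappa'$ is continuous and negative, there is a constant $C=C(\pi,\omega)$ such that, for all large $R$ and small $\delta$,
$$|\omega_\ell|\le C\rho_{|\ell|}\quad(\ell\neq0),\qquad \sum_\ell|\omega_\ell|\le C .\tag{4}$$

*Running the iteration.* Take $\eta=1$ and $w_0=0$. In case (i), integration by parts gives $s_j=-\mathbb E[(\pi'/\pi)(h_j)\mid x]$. So $\mathbb Es_j^2\le J$, whatever the dictionary. In case (ii), $s_j=\mathbb E[\langle A_j,z\rangle\mid x]$ gives $\mathbb Es_j^2\le\|A_j\|^2$. Therefore
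$$\|w_0-w^+\|_\Omega\le D\sqrt k,$$
where $D=\sigma+\sqrt J$ or $D=\sigma+\sqrt B$ respectively.

Fix a constant $T$. Since $\sigma_R\to0$ as $R\to\infty$, we can choose constants $R$ and $\tau\le\epsilon$ such that (3) and (4) hold and $T\nu\le D\sqrt k$. Let $\Gamma_{t,j}$ be the value of $\Gamma_j$ in round $t$. By Lemma 4.1 and $\|P\|\le1$, the quantity
$$\Big(\|w_t-w^+\|_\Omega^2+4\sum_{t'<t}\sum_j\Gamma_{t',j}\Big)^{1/2}$$
increases by at most $\nu$ per round. It is thus at most $2D\sqrt k$ at $t=T$, and
$$\frac1{Tk}\sum_{t<T}\sum_j\Gamma_{t,j}\le\frac{D^2}T .\tag{5}$$

*The encoder.* For $\|x\|\le W/2$, let $f_j(x)$ be $\frac1T\sum_{t<T}\sum_\ell\omega_\ell\,\hat r_{t,j}(x,\ell\delta)$, clipped to $[-1,1]$. Otherwise let $f_j(x)=0$. We have $\mathbb Er_j(x,u)=1$ and
$$|\hat r-r|\le(\sqrt{\hat r}-\sqrt r)^2+2\sqrt r\,|\sqrt{\hat r}-\sqrt r| .$$
So (4) and Cauchy–Schwarz give
$$\mathbb E\Big[1_{\|x\|\le W/2}\sum_\ell|\omega_\ell|\,|\hat r_{t,j}-r_j|(x,\ell\delta)\Big]\le C\,\Gamma_{t,j}+2C\sqrt{\Gamma_{t,j}} .$$
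Combining this with (3) and (5),
$$\frac1k\sum_j\mathbb E\big|f_j(x)-\mathbb E[F(h_j)\mid x]\big|\le3\epsilon+\frac{CD^2}T+\frac{2CD}{\sqrt T}.$$
The constants $C$ and $D$ do not depend on $T$, so a large constant $T$ makes this at most $4\epsilon$. The squared error is at most twice the absolute error. Finally, $N$ is polynomially bounded, so the running time is polynomial. ∎

### 4.3 Encoders for the horseshoe and Cauchy priors

When the variance is infinite, $w_0=0$ is infinitely far from $w^+$. We start instead from the pseudo-inverse, the analogue of the linear encoder in [AGK+16, AR17].

**Setup:** The prior is regular, the noise is white, and $A$ has rank $k$, with singular values in a known interval $[a_{\min},a_{\max}]$. Let $\epsilon\in(0,1/2)$, and put
$$\chi=\frac{a_{\max}}{a_{\min}},\qquad M=\frac{nk\,(a_{\max}+1/a_{\min})}{\epsilon}.$$
Implicit constants depend only on $\pi$.

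**Theorem 4.2.** *An encoder with $\mathbb E\|A(f(x)-m(x))\|^2\le\epsilon k$ can be evaluated in time $M^{O(\chi\log(\chi/\epsilon))}$. In particular, it is $(\epsilon/a_{\min}^2)$-optimal.*

*Proof.* The component of $x$ orthogonal to the columns is independent noise, so we may assume that $n=k$.

We first work in the *truncated model*, whose prior has profile $\kappa1_{u\le R}$. This is the original model conditioned on having no jump of absolute value above $R$, an event of probability $1-\gamma$ with $\gamma=O(kR^{-c})$. The truncated prior has variance $O(R^2)$. For large $R$, the inequality $\kappa(u)>R$ forces $u=O(R^{-1/2})$, so this prior has $\sigma_R^2=O(R^{-c/2})$.

Let $\bar z=\mathbb E[z\mid x]=x-Am$ in the truncated model. Take $\eta=1/(a_{\min}a_{\max})$ and $w_0=A^{-1}x$. Then
$$w_0-w^+=(A^{-1}-\eta A^\top)\bar z,\qquad \|w_0-w^+\|_\Omega\le\frac{\sqrt k}{a_{\min}},\qquad \|P\|\le\frac{\chi-1}{\chi+1}.$$
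Lemma 4.1 gives $\|w_{t+1}-w^+\|_\Omega\le\|P\|(\|w_t-w^+\|_\Omega+\nu)$. Also $\|\hat m_T-m\|_\Omega\le\|w_T'-w^-\|_\Omega$. Summing the geometric series,
$$\|A(\hat m_T-m)\|_\Omega\le\chi e^{-T/\chi}\sqrt k+\chi a_{\max}\nu .$$

Let $H=10/\sqrt\epsilon$. On $\Omega$, let $\hat z$ be $x-A\hat m_T$ with each coordinate clipped to $[-H,H]$. Outside $\Omega$, let $\hat z=0$. The encoder is $f(x)=A^{-1}(x-\hat z)$. Each coordinate of $\bar z$ has fourth moment at most $3$, so
$$\big(\mathbb E\|\hat z-\bar z\|^2\big)^{1/2}\le\|A(\hat m_T-m)\|_\Omega+\frac{\sqrt{3k}}H+(3\tau)^{1/4}\sqrt k .$$
Take $T=\lceil\chi\log(10\chi/\epsilon)\rceil$, and let $R$ and $1/\tau$ be large fixed powers of $M$. Then, in the truncated model, $\hat z$ estimates $z$ with total squared error at most $\epsilon k/2$ above the optimum.

Now return to the original model. The error of $\hat z$ is at most $1-\gamma$ times its truncated error, plus $\gamma k(H+1)^2$. The optimal error is at least $1-\gamma$ times the truncated optimum. The excess is therefore at most $\epsilon k$ when $R$ is a large enough power of $M$. By orthogonality, this excess equals $\mathbb E\|A(f-m)\|^2$ in the original model. All parameters of the line step are polynomial in $M$, which gives the running time. ∎

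Rescaling $A$ does not change $\chi$. We can therefore use the known passage from posterior means to samples by stochastic localization [EMS22].

**Corollary 4.1.** *A randomized algorithm running in time $M^{O(\chi\log M)}$ outputs $\hat h$ with the following property. Given $x$, it can be coupled with an exact posterior sample $h'$ so that, on average over $x$, $\Pr[\|\hat h-h'\|>\epsilon]\le\epsilon$.*

*Proof.* Again let $n=k$. Put $Y_t=tAh+Z_t$, where $Z$ is a standard Brownian motion and $Y_1=x$. Then $Y_t/\sqrt t$ follows our model with dictionary $\sqrt tA$, and $Y_t$ is sufficient for $h$ given the past. Let $\mathcal E(t)=\mathbb E\|A(h-\mathbb E[h\mid Y_t])\|^2$. This function is nonincreasing, and $\mathcal E(1)\le k$. For some integer $t^*=M^{O(1)}$, the vector $A^{-1}Y_{t^*}/t^*$ is within $\epsilon$ of $h$ with probability at least $1-\epsilon/2$.

Simulate $Y$ on $[1,t^*]$ in steps of length $\Delta$. Draw each increment from $N(\Delta Af_t,\Delta I)$, where $f_t$ is the encoder of Theorem 4.2 for $\sqrt tA$ with accuracy $\epsilon'$, applied to $Y_t/\sqrt t$. Under the true process, the expected relative entropy of the true increment with respect to the simulated one is
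$$\frac\Delta2\,\mathbb E\|A(h-f_t)\|^2-I(h;Y_{t+\Delta}\mid Y_t).$$
By the I-MMSE identity [GSV05], applied conditionally on $Y_t$, the mutual information equals $\frac12\int_t^{t+\Delta}\mathcal E$. So the display is at most $\frac\Delta2(\epsilon'k+\mathcal E(t)-\mathcal E(t+\Delta))$.

By the chain rule, the total relative entropy is at most $(t^*\epsilon'+\Delta)k/2$. Choose $\epsilon'$ and $\Delta$ inverse polynomial in $M$ so that Pinsker's inequality gives total variation at most $\epsilon/2$. Output $A^{-1}Y_{t^*}/t^*$ from the simulation. ∎

## 5 The limits of efficient encoding

### 5.1 Separation from worst-case inference

**Proposition 5.1.** *Let $\pi$ be Student-$t$ with three degrees of freedom. Given arbitrary $A,\Sigma$ and $x$, it is NP-hard to find a vector within distance $\sqrt k$ of $m(x)$.*

*Proof.* Write a feasible instance of Exact Cover as $Cb=\mathbf 1$ with $b\in\{0,1\}^d$. Take $k=2d$ and a large number $L$. Observe $h_i+h_{d+i}=L$ without noise for each $i\le d$, and put $b_i=h_i/L$.

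Given these observations, $h_1,\dots,h_d$ are independent, with density proportional to $\pi(t)\pi(L-t)$. The normalizing constant is at least a constant times $\pi(L)$, and $\pi(L-t)=O(\pi(L))$ for $t\le L/2$. By symmetry and finite variance, $b$ can be coupled with a uniform $\bar b\in\{0,1\}^d$ so that $\mathbb E\|b-\bar b\|^2=O(d/L^2)$.

Also observe $Cb$ with noise variance $1/(2d)$ per row, and let the observed value be $\mathbf 1$. This reweights by $\Lambda(b)=\exp(-d\|Cb-\mathbf 1\|^2)$. The function $\Lambda$ is at most $1$, has a polynomial Lipschitz constant, and satisfies $\mathbb E\Lambda(\bar b)\ge2^{-d}$.

For a suitable $L$ with polynomially many bits, $m_1(x)/L$ is therefore within $o(1)$ of the mean of $\bar b_1$ reweighted by $\Lambda$. Non-solutions have reweighted probability at most $(2/e)^d$. So for large $d$, rounding the estimate of $m_1(x)/L$ gives a bit that extends to a solution. Fix that bit and repeat, finishing by exhaustive search. ∎

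### 5.2 Separation from other priors

Inference on typical datapoints is cryptographically hard for certain priors with dependent coordinates [GJP+24]. We show that independence, finite variance and finite Fisher information do not remove this hardness.

**Setup:** We assume the following exponential form of the hardness of sparse noisy parity (compare [Ale03]). A uniform $b\in\{0,1\}^d$ is hidden. We are given $Cd$ independent uniform triples of indices, and the parity of $b$ on each, flipped independently with probability $\gamma$. The assumption is that for all constants $C$ and $\gamma\in(0,1/2)$ there is $c>0$ such that no $2^{cd}$-time algorithm outputs, with probability at least $1/2$ for all large $d$, a list containing a string within distance $d/4$ of $b$.

**Proposition 5.2.** *Under this assumption there are $\tau,\epsilon>0$ such that, for the prior $\frac12N(0,\tau^2)+\frac12N(1,\tau^2)$, no polynomial-time algorithm gives an $\epsilon$-optimal encoder for every dictionary.*

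*Proof.* Let $\beta$ be a small absolute constant, $C=\lceil\beta^{-4}\rceil$, $Q=2^q$ and $\tau=\beta/Q$. Write $h=\bar h+\tau\xi$, with $\xi$ standard Gaussian. The uniform bits $\bar h$ consist of $b$ and of $q$ further bits for each triple $e$, which encode a number $\mu_e\in\{0,\dots,Q-1\}$. Row $e$ of $A$ computes the sum of the three entries of $b$, plus $2\mu_e$. Let $\Sigma=\beta^2I$ and $y=A\bar h+z$, so that $x=y+\tau A\xi$.

*An accurate encoder exists.* Rounding $x_e$ gives the parity of triple $e$, except with probability $O(\beta^2)$. A string at distance $\theta d$ from $b$ has a different parity on a random triple with probability $(1-(1-2\theta)^3)/2\ge3\theta/4$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all the corresponding empirical frequencies are within $\beta^2$ of their means.

So the string that best fits the rounded parities has expected distance $O(\beta^2d)$ from $b$. For small $\beta$, the optimal squared error on the first $d$ coordinates is at most $d/200$. Take $\epsilon=d/(200k)$, which is a constant. An $\epsilon$-optimal encoder has squared error at most $d/100$ on these coordinates. By Markov's inequality, rounding it gives a string within distance $d/4$ of $b$ with probability at least $2/3$.

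*The datapoint can be simulated.* The density of $y_e\bmod2$ depends only on the parity of triple $e$, and the two possible densities have bounded ratio. For a small $\gamma=\gamma(\beta)$, we can therefore sample $y_e\bmod 2$ from the noisy parity. The residue $\lfloor y_e/2\rfloor\bmod Q$ is uniform and independent of $b$ and $y\bmod2$. Hence we can sample $y\bmod2Q$ with the correct joint law.

What is missing is the integer vector $v=\lfloor y/2Q\rfloor$, and $\mathbb E\|v\|_1=O(Cd/Q)$. With probability at least $5/6$, it lies in a fixed $\ell_1$ ball containing $2^{O(Cd\log Q/Q)}$ integer points. Sample $\xi$, run the encoder for each of these points, and list the rounded outputs. This succeeds with probability at least $1/2$. Since $C$ and $\gamma$ do not depend on $Q$, a large constant $Q$ contradicts the assumption. ∎

## 6 Conclusion

For regular priors with finite variance and Fisher information, no dictionary creates a constant gap per coordinate between the Bayes risk and the risk attainable in polynomial time. The property responsible is the monotonicity of the profile, and it can be exploited because the encoder is judged on data from the model.

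The exponent of our running time grows as $\epsilon\to0$, so the algorithm is not practical as it stands. We have also assumed that the prior, including its global scale, is known. A running time polynomial in $1/\epsilon$ remains open, as does the case of infinite-variance priors with overcomplete dictionaries.

## A Proof of Lemma 4.1

Fix $j$, write $a=A_j$, and drop the subscript $j$. By Minkowski's inequality over the coordinates, it suffices to prove
$$\big(\|w'-w^-\|_\Omega^2+4\eta\Gamma\big)^{1/2}\le\|w-w^+\|_\Omega+2(\sigma_R+\tau).\tag{6}$$
We prove an exact inequality for discrete versions $v^\pm$ of $w^\pm$, and then bound the discretization error. Implicit constants in this appendix are absolute.

Let $\phi(t)=e^t-1-t\ge0$. We will use the elementary bounds
$$\phi(t)+\phi(-t)\ge t^2,\qquad \phi(t)\ge(e^{t/2}-1)^2 .\tag{7}$$

**Smoothness of $p$.** Two applications of Jensen's inequality give
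$$\tfrac12\|\mathbb E[z\mid x]\|^2\le\log\mathbb E[e^{\|z\|^2/2}\mid x]=-\log\mathbb E_he^{-\|x-Ah\|^2/2}\le\tfrac12\big(\|x\|^2+\sigma^2\|A\|_F^2\big).$$
So for $x\in\Omega$, the function $t\mapsto\log p(x+ta)$ is $G$-Lipschitz on $|t|\le R+1$, where
$$G=\|A\|\,(2W+\sigma\|A\|_F).$$
We require $G\sqrt\delta\le1/2$ and $\delta\|A\|\le1$.

**An exact inequality.** Consider one segment $x_0,\dots,x_N$ of the line step. Put
$$p_i=p(x_i),\qquad V_i=\log\frac{p_i}{\hat p_i},\qquad s^\delta(x_i)=\frac1\delta\log\frac{p_i}{p_{i+1}},\qquad d_i=\hat s(x_i)-s^\delta(x_i).$$
Then $V_{i+1}-V_i=\delta d_i$. For $i<N$ define
$$v_1(x_i)=\frac\delta{p_i}\sum_{0\le i_1\le i<i_2\le N}\rho_{i_2-i_1}(p_{i_1}-p_{i_2}),\qquad v_2(x_i)=\lambda\delta\Big(1-\frac{p_{i+1}}{p_i}\Big).$$
Let $v^+=v_1+v_2$ and $v^-=v^+-2\eta s^\delta$. These functions do not depend on $w$.

Put $b_i=[w(x_i)]-v^+(x_i)$. By the definition of $Q$, the net flow of $p$ across the edge $(i,i+1)$ is
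$$\sum_{i_1\le i<i_2}\big(p_{i_1}Q_{i_1i_2}-p_{i_2}Q_{i_2i_1}\big)=-\frac{p_ib_i}\delta .$$
Stationarity of $\hat p$, tested against the function $e^V$, gives
$$0=\sum_{i\ne i'}\hat p_iQ_{ii'}(e^{V_{i'}}-e^{V_i})=\sum_{i\ne i'}p_iQ_{ii'}(e^{V_{i'}-V_i}-1).$$
Writing each $V_{i'}-V_i$ as a sum over the edges it crosses, we obtain
$$\sum_{i\ne i'}p_iQ_{ii'}\,\phi(V_{i'}-V_i)=-\sum_{i\ne i'}p_iQ_{ii'}(V_{i'}-V_i)=\sum_{i<N}p_ib_id_i .\tag{8}$$

We bound the left side from below in two parts. The diffusion and drift on the edge $(i,i+1)$ contribute
$$p_i\big(\lambda-[w(x_i)]/\delta\big)\,\phi(\delta d_i)+p_{i+1}\lambda\,\phi(-\delta d_i).$$
Both coefficients are at least $p_i\eta/\delta^2$. For the first this follows from the clipping, and for the second from $(1+\sqrt\delta)e^{-\delta G}\ge1$. By (7), the contribution is at least $\eta p_id_i^2$.

For the jumps, (7) gives
$$\rho_{|i-i'|}\,p_i\,\phi(V_{i'}-V_i)\ge\rho_{|i-i'|}\,p_{i'}\Big(\sqrt{\hat p_i/\hat p_{i'}}-\sqrt{p_i/p_{i'}}\Big)^2 .$$
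This is where $\rho\ge0$, and thus the monotonicity of $\kappa$, is used. Let $\mathcal G$ be the sum of the right side over $i\ne i'$. Then (8) gives $\eta\sum p_id_i^2+\mathcal G\le\sum p_ib_id_i$, or equivalently
$$\sum_{i<N}p_i(b_i-2\eta d_i)^2+4\eta\mathcal G\le\sum_{i<N}p_ib_i^2 .$$

Note that $b_i-2\eta d_i=w'(x_i)-v^-(x_i)$. Since $\Omega$ is convex, each of its points occurs as some $x_i$ with $i<N$ in exactly one segment. Integrate over the initial points $x_0$ with respect to Lebesgue measure. All terms are nonnegative, and we get
$$\big(\|w'-v^-\|_\Omega^2+4\eta\Gamma\big)^{1/2}\le\|[w]-v^+\|_\Omega\le\|w-v^+\|_\Omega+\|[v^+]-v^+\|_\Omega .\tag{9}$$

**The function $v_1$ is close to $m$.** Let $\bar\kappa\le\kappa$ be the step function equal to $\kappa_\ell$ on $((\ell-1)\delta,\ell\delta]$. Split the jumps of $h_j$ into two independent Poisson processes, with intensities $\bar\kappa(|u|)/|u|$ and $(\kappa-\bar\kappa)(|u|)/|u|$. Let $\bar h$ be the sum of the jumps of the first, and let $\bar S$ be the sum of their absolute values.

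The Mecke formula states that a Poisson process $\Pi$ of intensity $\mu$ satisfies
$$\mathbb E\sum_{u\in\Pi}\Phi(u,\Pi)=\int\mathbb E\,\Phi(u,\Pi\cup\{u\})\,\mu(du)\qquad\text{for }\Phi\ge0.$$
Adding the jump $u$ replaces $x$ by $x+ua$, and $\mathbb E\,g(x+ua)=\mathbb E[g(x)r(x,u)]$ for every $g\ge0$. Treating positive and negative jumps separately, we conclude that
$$\bar m(x):=\mathbb E[\bar h\mid x]=\int_0^R\bar\kappa(u)\big(r(x,u)-r(x,-u)\big)\,du,$$
$$S(x):=\mathbb E[\bar S\mid x]=\int_0^R\bar\kappa(u)\big(r(x,u)+r(x,-u)\big)\,du .$$
The $q$th cumulant of $\bar S$ is $2\int u^{q-1}\bar\kappa\le2R^{q+1}$, so $\mathbb ES^4=O(R^8)$. Also,
$$\|m-\bar m\|_\Omega^2\le\mathbb E(h_j-\bar h)^2=2\int_0^\infty u(\kappa-\bar\kappa)\,du\le\sigma_R^2+2\delta R^2 .$$

If $\|x_i\|\le W/2$, every jump across the edge $(i,i+1)$ has both ends in the segment. Since $\sum_{\ell'\ge\ell}\rho_{\ell'}=\kappa_\ell$,
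$$v_1(x_i)=\delta\sum_{\ell\ge1}\kappa_\ell\big(r(x_i,(\ell-1)\delta)-r(x_i,-\ell\delta)\big).$$
The Lipschitz bound then gives $|v_1-\bar m|\le(e^{\delta G}-1)S$. Elsewhere in $\Omega$, some of the positive and negative terms may be missing, but we still have $|v_1|\le e^{\delta G}S$ and $|\bar m|\le S$. By Cauchy–Schwarz,
$$\|v_1-m\|_\Omega\le\sigma_R+O\big(R\sqrt\delta+\delta GR^2+R^2\Pr[\|x\|>W/2]^{1/4}\big).\tag{10}$$

**The function $v_2$ is close to $\eta s$.** On $\Omega$ we have $|s^\delta|\le G$ and $v_2=\eta(1+\sqrt\delta)(1-e^{-\delta s^\delta})/\delta$. Hence
$$|v_2-\eta s^\delta|=O(\eta G\sqrt\delta).\tag{11}$$
Let $\zeta=\langle a,z\rangle$. Then $s=\mathbb E[\zeta\mid x]$ and $p(x+\delta a)/p(x)=\mathbb E[e^{-\delta\zeta-\delta^2\|a\|^2/2}\mid x]$. Jensen's inequality and $\log t\le t-1$ give
$$0\le s-s^\delta+\tfrac12\delta\|a\|^2\le\delta^{-1}\,\mathbb E[\phi(-\delta\zeta)\mid x].$$
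Since $\zeta\sim N(0,\|a\|^2)$ and $\delta\|a\|\le1$, it follows that
$$\|s^\delta-s\|_\Omega=O(\delta\|A\|^2).\tag{12}$$

**Clipping is harmless.** We have $|[t]-t|\le t^2\sqrt\delta/\eta$, and $|v^+|=O(S+\eta G)$ on $\Omega$. So
$$\|[v^+]-v^+\|_\Omega=O\big((R^2+\eta G)^2\sqrt\delta/\eta\big).\tag{13}$$

**Choice of parameters.** Markov's inequality gives $\Pr[\|x\|>W/2]\le4(n+\sigma^2\|A\|_F^2)/W^2$. First choose $W$ polynomially large, so that this probability is at most $\tau$ and its contribution to (10) is at most $\tau/2$. This fixes $G$. Then choose $1/\delta$ polynomially large, so that $\delta\le\tau$, the earlier requirements on $\delta$ hold, and (10)–(13) give
$$\|v^+-w^+\|_\Omega+\|[v^+]-v^+\|_\Omega\le\sigma_R+\tau,\qquad \|v^--w^-\|_\Omega\le\sigma_R+\tau .$$
Together with (9) and the triangle inequality, these bounds prove (6). ∎
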